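# An Accelerated Zeroth-order Conditional Gradient Algorithm for Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional gradient algorithm converges at the same rate in every norm, but its accelerated variants rely on Euclidean geometry. For methods that are charged per gradient, some restriction is unavoidable, since acceleration is impossible in $\ell_\infty$. We show that no restriction is needed for methods that are charged per function value.

Consider an average of $n$ convex functions on $\mathbb R^d$ that are $L$-smooth in an arbitrary given norm, and a feasible set of diameter $D$ in that norm. Put $\kappa=LD^2/\epsilon$. Our algorithm reaches accuracy $\epsilon$ with $\tilde{\mathcal O}(nd+d\sqrt{n\kappa})$ function values and at most $48\kappa$ linear minimizations. Thus the Euclidean accelerated rate holds in every norm, together with the linear oracle complexity of the plain conditional gradient algorithm. We also prove that the norm has to be known. Without it, already for $n=1$ and large $d$, every randomized algorithm needs either $\Omega(d\kappa)$ function values or $\Omega(d)$ linear minimizations.

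## 1. Introduction

This paper concerns the problem
$$
\min_{x\in\mathcal C}\Big\{f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{1}
$$
when the only available operations are evaluating a component and optimizing a linear function over $\mathcal C\subset\mathbb R^d$. Each $f_i$ is convex and $L$-smooth with respect to a norm $\|\cdot\|$, and $\mathcal C$ has diameter at most $D$ in the same norm. We seek $x\in\mathcal C$ with expected error at most $\epsilon$, and we write $\kappa=LD^2/\epsilon$. The two costs are the number of function queries and the number of linear oracle calls.

The conditional gradient (CG) algorithm of Frank and Wolfe (1956) takes $\mathcal O(\kappa)$ iterations whatever the norm is (Jaggi, 2013). This matters because the sets on which it is used, such as matching polytopes and nuclear-norm balls, are far from Euclidean balls. With finite differences, however, each iteration costs $2nd$ function values.

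Conditional gradient sliding (CGS) reduces the number of gradients to $\mathcal O(\sqrt\kappa)$ (Lan and Zhou, 2016). The ARCS algorithm of Wei, Gu and Huang (2021) adds variance reduction and needs only $\tilde{\mathcal O}(nd+d\sqrt{n\kappa})$ function values. This gain has two costs. ARCS makes up to $\tilde{\mathcal O}(n\kappa)$ linear oracle calls, and its analysis, like that of CGS, is Euclidean. Passing from a general norm to a Euclidean one can multiply $\kappa$ by $d$.

The second cost appears to be intrinsic. In $\ell_\infty$ and in high dimension, $\tilde\Omega(\kappa)$ gradient calls are necessary even for $n=1$ (Guzmán and Nemirovski, 2015; Contreras et al., 2024). A method that spends $d$ values to simulate each gradient call therefore needs $\tilde\Omega(d\kappa)$ values. We show that the obstruction disappears when function values are spent one direction at a time.

**Table 1.** Complexities for problem (1). Gradient methods are charged $2d$ values per component gradient. For ARCS, the initial-condition parameter is replaced by $LD^2$. The notation $\tilde{\mathcal O}$ hides powers of logarithms.

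| Algorithm | Norm | Function queries | Linear oracle |
|---|---|---|---|
| CG (Jaggi, 2013) | any | $\mathcal O(nd\kappa)$ | $\mathcal O(\kappa)$ |
| CGS (Lan and Zhou, 2016) | Euclidean | $\mathcal O(nd\sqrt\kappa)$ | $\mathcal O(\kappa)$ |
| Sarah FW (Beznosikov et al., 2024) | Euclidean | $\tilde{\mathcal O}(nd+d\sqrt n\,\kappa)$ | $\tilde{\mathcal O}(\sqrt n+\kappa)$ |
| ARCS (Wei et al., 2021) | Euclidean | $\tilde{\mathcal O}(nd+d\sqrt{n\kappa})$ | $\tilde{\mathcal O}(\kappa\min\{n,\kappa\})$ |
| **PNCG (Corollary 3)** | **any** | $\tilde{\mathcal O}(nd+d\sqrt{n\kappa})$ | $\mathcal O(\kappa)$ |

**Contributions.**

- We give a Perturbed Nested Conditional Gradient (PNCG) algorithm that attains the last row of Table 1 for every norm and every compact convex set. To our knowledge, a norm-independent accelerated bound for constrained problems is new even for $n=1$, and even if linear oracle calls are free.
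- We prove that function queries and linear oracle calls do trade off when the norm is not given. For $n=1$ and large $d$, an algorithm with at most $d/4$ linear oracle calls needs $\Omega(d\kappa)$ values. With enough such calls, $\tilde{\mathcal O}(d\sqrt\kappa)$ values suffice.

## 2. Related Works

**Conditional Gradient Algorithms.** Variance-reduced CG methods were developed by Hazan and Luo (2016) and Beznosikov et al. (2024), among others. Affine-invariant acceleration was studied by d'Aspremont et al. (2018), whose rate depends on a regularity constant of the feasible set that can grow polynomially with $d$.

We use the linear oracle as in follow-the-perturbed-leader (Kalai and Vempala, 2005), together with the bound of Abernethy et al. (2014) on the Hessian trace of a Gaussian smoothing. Dubois-Taine et al. (2022) used a perturbed linear oracle to accelerate CG in parallel. Our averaging scheme applies the snapshot momentum of Katyusha (Allen-Zhu, 2017) and Varag (Lan et al., 2019) at all dyadic time scales. Nested snapshots for variance reduction are due to Zhou et al. (2018).

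**Zeroth-Order Optimization.** Nesterov and Spokoiny (2017) obtained $\mathcal O(d\sqrt\kappa)$ queries for unconstrained Euclidean problems, and Chen et al. (2020) treated finite sums. Gorbunov et al. (2022) combined Euclidean smoothness with an $\ell_1$ proximal setup. Accelerated coordinate descent (Fercoq and Richtárik, 2015) gives the $d\sqrt\kappa$ rate over a box for $n=1$, but it requires separable constraints. Zeroth-order CG methods were analyzed by Balasubramanian and Ghadimi (2018) and Sahu et al. (2019).

Gradient sketches with a control variate appear in Hanzely et al. (2018). Wang et al. (2018) used compressed sensing to recover gradients that are assumed to be sparse. We assume no sparsity and instead use the low-$M^*$ estimate, in the form presented by Vershynin (2015).

For exact values, Dorn et al. (2026) proved a randomized lower bound of order $d\min\{d,\sqrt\kappa\}$ for Euclidean quadratics. Our lower bound combines a chain in the style of Nemirovsky and Yudin (1983) with the Gaussian-noise argument familiar from adaptive sensing.

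## 3. Preliminaries

We write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$, and $x^*$ is a solution of (1). For differentiable $\phi$, put
$$V_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.$$

### 3.1 Assumptions

**A1.** Each $f_i$ is differentiable, and $0\le V_{f_i}(x,y)\le\frac L2\|x-y\|^2$ for all $x,y\in\mathbb R^d$.

**A2.** The set $\mathcal C$ is compact and convex, and $\|x-y\|\le D$ for all $x,y\in\mathcal C$.

Three Gaussian averages enter the analysis:
$$
\ell=(\mathbb E\|\xi\|^2)^{1/2},\qquad \ell_*=(\mathbb E\|\xi\|_*^2)^{1/2},\qquad w(\mathcal C)=\mathbb E\max_{x\in\mathcal C}\langle\xi,x\rangle\le D\ell_*.
$$
We use the following classical theorem of Figiel, Tomczak-Jaegermann and Pisier; see Pisier (1989, Chapters 2 and 3).

**Fact 1.** *There is an absolute constant $c_0$ such that every norm on $\mathbb R^d$ admits an invertible matrix $A$ with*
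$$
(\mathbb E\|A\xi\|^2)^{1/2}\,(\mathbb E\|A^{-\top}\xi\|_*^2)^{1/2}\le c_0\,d\log(d+1).
$$

For the $\ell_p$ and Schatten-$p$ norms, $A=I$ works.

### 3.2 Oracles

- The Function Query Oracle (FQO) returns $f_i(x)$ for a given pair $(i,x)$.
- The Linear Oracle (LO) returns a point $\mathrm{LO}(u)\in\arg\max_{v\in\mathcal C}\langle u,v\rangle$.

An algorithm is given $L$, $D$, $\epsilon$ and a point $x^0\in\mathcal C$. It is also given the norm, unless we say otherwise. Only oracle calls are counted.

### 3.3 Zeroth-order Gradient Estimation

For a tolerance $\mu>0$, define
$$
\hat\partial f_i(x;u)=\frac{f_i(x+\tau u)-f_i(x-\tau u)}{2\tau},\qquad \tau=\frac{\mu}{L(1+\|u\|^2)},
$$
and let $\hat\nabla f_i(x)=\sum_{j=1}^d\hat\partial f_i(x;e_j)e_j$. Assumption A1 gives
$$
|\hat\partial f_i(x;u)-\langle\nabla f_i(x),u\rangle|\le\mu,\qquad |\hat\nabla f_i(x)-\nabla f_i(x)|\le\sqrt d\,\mu.\tag{2}
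$$

## 4. Algorithms and Analyses

The first subroutine estimates a difference of gradients from $b$ random directions, where $b$ may be much smaller than $d$. Its Euclidean error is about $\ell/\sqrt{b+1}$ times the dual norm of that difference.

**Algorithm 1:** $\mathrm{Recover}(i,p,p',b)$

1. Draw independent standard Gaussian vectors $u_1,\dots,u_b$.
2. Compute $c_j=\hat\partial f_i(p;u_j)-\hat\partial f_i(p';u_j)$ for $j\le b$.
3. Return a minimizer of $\|h\|_*$ subject to $|\langle u_j,h\rangle-c_j|\le2\mu$ for all $j$. For $b=0$, return $0$.

The main algorithm keeps one snapshot $z_k$ for each time scale $2^k$. The snapshots define a control variate for every component, and the current point is also pulled toward them.

**Algorithm 2:** Perturbed Nested Conditional Gradient (PNCG)

**Input:** $x^0\in\mathcal C$, $S\ge4$, $\eta$, $\mu$, $\{m_s\}$.

Set $\tilde x^3=\mathrm{LO}\big(-\frac1n\sum_i\hat\nabla f_i(x^0)\big)$. For $s=4,\dots,S$:

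1. Set $T=2^s$, $m=m_s$ and $\alpha=8/T$. Set $\pi_k=2^{-k}/s$ for $1\le k\le s$, and $\pi_0=1-\sum_{k\ge1}\pi_k$.
2. Set $\theta_0=0$ and $x_j=\tilde x^{s-1}$ for all $j\le0$. Set $h_{i,s}=\hat\nabla f_i(\tilde x^{s-1})$ for all $i$.
3. For $t=1,\dots,T$:
   - (a) For each $0\le k\le s$ with $2^k\mid t-1$, set $z_k=2^{-k}\sum_{j=t-2^k}^{t-1}x_j$.
   - (b) Set $y_t=\sum_{k=0}^s\pi_kz_k$. Put $p_0=y_t$ and $p_k=z_k$ for $k\ge1$.
   - (c) For each $0\le k<s$ with $2^k\mid t-1$ and each $i$, set $h_{i,k}=\mathrm{Recover}(i,p_k,p_{k+1},\lfloor2^km/n\rfloor)$. Then put $h_i=\sum_{k=0}^sh_{i,k}$.
   - (d) For $j=1,\dots,\lceil m\rceil$, independently draw a uniform index $i_j$, a standard Gaussian $u_j$, and a Bernoulli variable $\chi_j$ of mean $m/\lceil m\rceil$. Set
   $$G_t=\frac1n\sum_ih_i+\frac1m\sum_{j:\,\chi_j=1}\big(\hat\partial f_{i_j}(y_t;u_j)-\langle h_{i_j},u_j\rangle\big)u_j.$$
   - (e) Set $\theta_t=\theta_{t-1}-G_t$ and $v_t=\mathrm{LO}(\theta_t+\eta\xi_t)$, with a fresh standard Gaussian $\xi_t$.
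   - (f) Set $x_t=(1-\alpha)y_t+\alpha v_t$.
4. Set $\tilde x^s=\frac1T\sum_{t=1}^Tx_t$.

**Output:** $\tilde x^S$.

All iterates lie in $\mathcal C$, and all function queries lie within distance $\mu/L$ of $\mathcal C$. The proof of the next theorem is in Appendix B.

**Theorem 2.** *Suppose A1 and A2 hold and $\kappa\ge1$. Let $w\ge\max\{w(\mathcal C),D/\ell\}$, put $\Gamma=w\ell/D$, and set*
$$
S=\lceil\log_2(12\kappa)\rceil,\qquad\eta=\frac{LD^2}{w},\qquad m_s=221\,s\,\Gamma\sqrt{\frac n{2^s}},\qquad\mu=\frac{LD^2}{4w\sqrt d\,2^S}.
$$
*Then $\mathbb E f(\tilde x^S)-f(x^*)\le\epsilon$. The algorithm makes at most $48\kappa$ LO calls, and its expected number of FQO calls is*
$$\mathcal O\big(ndS+S^2\,\Gamma\sqrt{n\kappa}\big).$$

**Corollary 3 (Every norm).** *For every norm on $\mathbb R^d$ and every $\kappa\ge1$, problem (1) can be solved to expected error $\epsilon$ with at most $48\kappa$ LO calls and, in expectation,*
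$$
\mathcal O\Big(nd\log(2\kappa)+d\sqrt{n\kappa}\,\log(d+1)\log^2(2\kappa)\Big)
$$
*FQO calls. The implied constant is absolute.*

*Proof.* Substitute $x=Ax'$, with $A$ from Fact 1, and use the norm $\|Ax'\|$. The constants $L$ and $D$ are unchanged, and each oracle call in the new coordinates is one call in the old ones. In the new coordinates,
$$d=\mathbb E\langle\xi,\xi\rangle\le\ell\ell_*\le c_0d\log(d+1).$$
Apply Theorem 2 with $w=D\ell_*$, so that $\Gamma=\ell\ell_*$. ∎

The reason for the rate is as follows. The noise in $G_t$ is nearly isotropic, so the perturbed linear oracle responds to it through $w(\mathcal C)$ alone. The size of that noise is the Euclidean error of the control variates, which Algorithm 1 bounds in terms of $\ell$. The averaging in step (b) supplies negative terms that absorb this error at every time scale. The geometry therefore enters only through the product $w\ell$, and Fact 1 makes $w\ell/D$ nearly equal to $d$ for every norm.

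Algorithm 1 solves a convex program that involves the norm and the measurements, but not $\mathcal C$. For $\ell_p$ with $1\le p\le2$, this program can be skipped. There $|h|^2\le\frac\pi2\ell^2\|h\|_*^2/d$ for every $h$. So Lemma 6 below still holds if Recover returns $0$ when $b<d$, and returns coordinate-wise differences with tolerance $\mu/\sqrt d$ when $b\ge d$.

The bounds in Corollary 3 compare with lower bounds as follows.

- The term $nd$ is necessary in every norm (Lemma 11).
- In the Euclidean norm, order $d\sqrt\kappa$ values are necessary for $\kappa\le d^2$ (Dorn et al., 2026).
- For $\kappa\lesssim d$, methods that output convex combinations of LO answers need $\Omega(\kappa)$ LO calls (Jaggi, 2013; Lan, 2013).

As a norm-independent guarantee, the function query bound is thus optimal up to logarithms when $\kappa\le n$, and when $n=\mathcal O(1)$ and $\kappa\le d^2$. We do not prove that the factor $\sqrt n$ is necessary for $1\ll n\ll\kappa$.

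Unlike CG, Algorithm 2 has to be told the norm. The next theorem, proved in Appendix C, shows that this cannot be avoided.

**Theorem 4 (Unknown norm).** *There is an absolute constant $c_1$ such that the following holds for all integers $k\ge1$ and $d\ge c_1k^8$. Let $n=1$, $L=2$ and $D=3$. Consider any randomized algorithm that is not given the norm, makes at most $d/4$ LO calls, and makes fewer than $dk/6$ FQO calls at arbitrary points.*

*Then there is an instance satisfying A1 and A2, in a norm induced by an inner product, on which with probability at least $0.9$ the output is infeasible or has error at least $1/(16k)$.*

On the other hand, a number of LO calls depending only on $d$ suffices to learn a suitable norm (Lemma 12). After that, Corollary 3 applies with $4\kappa$ in place of $\kappa$. So for $n=1$ and an unknown norm, the number of values falls from $\Omega(d\kappa)$ to $\tilde{\mathcal O}(d\sqrt\kappa)$ as the LO budget grows.

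## 5. Conclusion

When cost is measured in function values, every norm admits the Euclidean accelerated rate for constrained finite sums, with only $\mathcal O(\kappa)$ linear oracle calls. If the norm is withheld, the same rate requires $\Omega(d)$ linear oracle calls in high dimension. Two questions remain: whether the factor $\sqrt n$ is necessary, and how many linear oracle calls are really needed to replace knowledge of the norm.

## Appendix A. Fundamental Lemmas

**Lemma 5.** *Under A1,*
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le2LV_f(x,y).$$

*Proof.* For every $h$,
$$0\le V_{f_i}(x+h,y)\le V_{f_i}(x,y)+\langle\nabla f_i(x)-\nabla f_i(y),h\rangle+\tfrac L2\|h\|^2.$$
Minimize the right side over $h$, and average over $i$. ∎

**Lemma 6.** *Fix $i,p,p'$ and put $\Delta=\nabla f_i(p)-\nabla f_i(p')$. The output $h$ of Algorithm 1 satisfies*
$$
\mathbb E|h-\Delta|^2\le\frac{101\,\ell^2}{b+1}\|\Delta\|_*^2+51\mu^2.
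$$

*Proof.* For $b=0$ we have $|\Delta|^2=\mathbb E\langle\xi,\Delta\rangle^2\le\ell^2\|\Delta\|_*^2$. Let $b\ge1$ and define
$$
W=\sup_{\|a\|_*\le1}\Big(\sqrt{2/\pi}\,|a|-\frac1b\sum_j|\langle u_j,a\rangle|\Big)\ge0.
$$
Let $\varepsilon_j$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, inequality (4.20)) states that
$$\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_j\varepsilon_j|t_j|\Big)\le\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_j\varepsilon_jt_j\Big)$$
for bounded $\mathcal T\subset\mathbb R^b$ and convex nondecreasing $G$. Since $\mathbb E|\langle u_j,a\rangle|=\sqrt{2/\pi}\,|a|$, symmetrization followed by contraction with $G(x)=x_+^2$ gives
$$
\mathbb EW^2\le\frac4{b^2}\,\mathbb E\Big(\sup_{\|a\|_*\le1}\sum_j\varepsilon_j|\langle u_j,a\rangle|\Big)^2\le\frac4{b^2}\,\mathbb E\Big\|\sum_j\varepsilon_ju_j\Big\|^2=\frac{4\ell^2}b.
$$
By (2), $\Delta$ is feasible for the program in Algorithm 1. Hence $e=h-\Delta$ satisfies $\|e\|_*\le2\|\Delta\|_*$ and $|\langle u_j,e\rangle|\le4\mu$ for all $j$. It follows that
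$$\sqrt{2/\pi}\,|e|\le4\mu+2W\|\Delta\|_*.$$
Therefore $\mathbb E|e|^2\le16\pi\mu^2+16\pi\ell^2\|\Delta\|_*^2/b$. Finally, use $1/b\le2/(b+1)$. ∎

Next, define
$$
\sigma(\theta)=\max_{x\in\mathcal C}\langle\theta,x-x^*\rangle,\qquad\Phi(\theta)=\mathbb E\,\sigma(\theta+\eta\xi),\qquad\Lambda=\frac w\eta.
$$
The function $\sigma$ is nonnegative and sublinear, and $\mathbb E\sigma(\xi)=w(\mathcal C)\le w$. Hence $\Phi$ is smooth, convex and nonnegative, and it satisfies
$$
\Phi(0)\le\eta w,\qquad\Phi(\theta+e)\le\Phi(\theta)+\sigma(e),\qquad\nabla\Phi(\theta)=\mathbb E\,\mathrm{LO}(\theta+\eta\xi)-x^*.\tag{3}
$$

**Lemma 7.** *Let $\rho$ be a square-integrable random vector, independent of a standard Gaussian $u$. Then for every $\theta$,*
$$
\mathbb E\,\Phi\big(\theta+\langle u,\rho\rangle u-\mathbb E\rho\big)\le\Phi(\theta)+2\Lambda\,\mathbb E|\rho|^2.
$$

*Proof.* Differentiating the Gaussian density in (3) gives
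$$\nabla^2\Phi(\theta)=\eta^{-1}\mathbb E\big[(\mathrm{LO}(\theta+\eta\xi)-x^*)\xi^\top\big].$$
This matrix is positive semidefinite, and its trace is at most $\eta^{-1}\mathbb E\sigma(\xi)\le\Lambda$. We draw two consequences, valid at every point $\theta$.

(i) If $Y$ is a centered Gaussian with covariance $\Sigma\preceq\beta I$, then
$$
\mathbb E\Phi(\theta+Y)-\Phi(\theta)=\frac12\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\,\nabla^2\Phi(\theta+\sqrt t\,Y)\big)\,dt\le\frac{\beta\Lambda}2.
$$

(ii) If $Y$ is any centered vector, then $\mathbb E\Phi(\theta+Y)\le\Phi(\theta)+\frac\Lambda2\mathbb E|Y|^2$, because $\nabla^2\Phi\preceq\Lambda I$.

Write $u=ae+u^\perp$, where $e=\rho/|\rho|$ and $u^\perp\perp e$. If $\rho=0$, take any fixed unit vector $e$. Then $a$ is standard normal and independent of $\rho$, and
$$\langle u,\rho\rangle u=a^2\rho+a|\rho|u^\perp.$$
Given $(a,\rho)$, the last term is a centered Gaussian with covariance at most $a^2|\rho|^2I$. By (i), it increases the expectation by at most $\frac\Lambda2\mathbb E|\rho|^2$. The remaining vector $a^2\rho-\mathbb E\rho$ is centered, with second moment at most $3\mathbb E|\rho|^2$. Apply (ii) to it. ∎

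## Appendix B. Proof of Theorem 2

Fix an epoch $s$. Let $z_{k,t}$ and $h_{i,t}$ be the values of $z_k$ and $h_i$ used at step $t$. Put $\delta(x)=f(x)-f(x^*)$ and $g_t=\nabla f(y_t)$, and define
$$
r_{i,t}=\nabla f_i(y_t)-h_{i,t},\qquad Q_t=\mathbb E\,\frac1n\sum_i|r_{i,t}|^2,\qquad J_t=\sum_{k=0}^s\pi_kV_f(z_{k,t},y_t).
$$
Since $y_t=\sum_k\pi_kz_{k,t}$, we have
$$
J_t=\sum_k\pi_kf(z_{k,t})-f(y_t).\tag{4}
$$

**Lemma 8 (Control variates).**
$$Q_t\le\frac{1515\,s^2nL\ell^2}m\,\mathbb EJ_t+65s^2d\mu^2.$$

*Proof.* At step $t$, put $\Delta_{i,k}=\nabla f_i(p_k)-\nabla f_i(p_{k+1})$ for $0\le k<s$. Since $p_0=y_t$ and $p_s=\tilde x^{s-1}$,
$$
r_{i,t}=\big(\nabla f_i(p_s)-h_{i,s}\big)+\sum_{k=0}^{s-1}(\Delta_{i,k}-h_{i,k}).\tag{5}
$$
Neither $p_k$ nor $p_{k+1}$ has changed since $h_{i,k}$ was last computed. Apply Lemma 6 conditionally on the history before that computation, with $b+1\ge2^km/n$. This gives
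$$
\mathbb E|\Delta_{i,k}-h_{i,k}|^2\le\frac{101\,n\ell^2}{2^km}\,\mathbb E\|\Delta_{i,k}\|_*^2+51\mu^2.
$$
Write $V_k=V_f(p_k,y_t)$, so that $V_0=0$. The triangle inequality through $\nabla f_i(y_t)$ and Lemma 5 give, on every sample path,
$$\frac1n\sum_i\|\Delta_{i,k}\|_*^2\le4L(V_k+V_{k+1}).$$
Moreover,
$$
\sum_{k=0}^{s-1}2^{-k}(V_k+V_{k+1})\le3\sum_{k=1}^s2^{-k}V_k\le3sJ_t.
$$
Apply Cauchy–Schwarz to the $s+1$ terms in (5), and use (2) for the first term. We obtain
$$
Q_t\le(s+1)\Big(\frac{1212\,snL\ell^2}m\,\mathbb EJ_t+(51s+d)\mu^2\Big).
$$
The claim follows because $s\ge4$. ∎

**Lemma 9 (Linear oracle).**
$$
\sum_{t=1}^T\mathbb E\langle g_t,v_t-x^*\rangle\le\eta w+\frac{2w}{\eta m}\sum_{t=1}^TQ_t+2T\mu w.
$$

*Proof.* Condition on everything before step (d) of iteration $t$. The vectors $\rho_j=\chi_jr_{i_j,t}/m$ are then independent, and
$$
\sum_j\mathbb E\rho_j=\frac1n\sum_ir_{i,t},\qquad\sum_j\mathbb E|\rho_j|^2=\frac1{mn}\sum_i|r_{i,t}|^2.
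$$
By (2), we can write $G_t=g_t+Z_t+E_t$, where
$$
Z_t=\sum_j\big(\langle u_j,\rho_j\rangle u_j-\mathbb E\rho_j\big),\qquad E_t=\frac1m\sum_j\chi_j\nu_ju_j,\qquad|\nu_j|\le\mu.
$$
Sublinearity and nonnegativity of $\sigma$ give
$$\mathbb E\sigma(-E_t)\le\frac\mu m\sum_j\mathbb E\big[\chi_j(\sigma(u_j)+\sigma(-u_j))\big]\le2\mu w.$$
Note that $\theta_t+g_t=\theta_{t-1}-Z_t-E_t$. By convexity and (3),
$$
\mathbb E_{\xi_t}\langle g_t,v_t-x^*\rangle=\langle g_t,\nabla\Phi(\theta_t)\rangle\le\Phi(\theta_{t-1}-Z_t)+\sigma(-E_t)-\Phi(\theta_t).
$$
Apply Lemma 7 to the independent summands of $-Z_t$, one at a time. Taking full expectations gives
$$
\mathbb E\langle g_t,v_t-x^*\rangle\le\mathbb E\Phi(\theta_{t-1})-\mathbb E\Phi(\theta_t)+\frac{2\Lambda}mQ_t+2\mu w.
$$
Sum over $t$, and use $\Phi(0)\le\eta w$ and $\Phi\ge0$. ∎

**Lemma 10 (One epoch).** *On every sample path,*
$$
\delta(\tilde x^s)\le\frac14\delta(\tilde x^{s-1})+\frac{4LD^2}T+\frac1T\sum_{t=1}^T\langle g_t,v_t-x^*\rangle-\frac1{16}\sum_{t=1}^TJ_t.
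$$

*Proof.* Smoothness and convexity give
$$
\delta(x_t)\le(1-\alpha)\delta(y_t)+\alpha\langle g_t,v_t-x^*\rangle+\frac{L\alpha^2D^2}2.\tag{6}
$$
Each value of $z_k$ is the mean of a block of $2^k$ iterates and is used for exactly $2^k$ steps. These blocks are disjoint, and $\delta\ge0$ on $\mathcal C$. Jensen's inequality therefore gives
$$
\sum_{t=1}^T\delta(z_{k,t})\le\sum_{j=1-2^k}^{T-2^k}\delta(x_j)\le2^k\delta(\tilde x^{s-1})+\sum_{t=1}^T\delta(x_t).
$$
Since $\sum_k\pi_k2^k\le2$, identity (4) yields
$$
\sum_t\delta(y_t)\le2\delta(\tilde x^{s-1})+\sum_t\delta(x_t)-\sum_tJ_t.
$$
Sum (6) over $t$ and insert this bound. As $\alpha=8/T\le1/2$, we get
$$
\frac8T\sum_t\delta(x_t)\le2\delta(\tilde x^{s-1})-\frac12\sum_tJ_t+\frac8T\sum_t\langle g_t,v_t-x^*\rangle+\frac{32LD^2}T.
$$
Divide by $8$ and apply Jensen's inequality to $\tilde x^s$. ∎

**Proof of Theorem 2.** Take expectations in Lemma 10, and insert Lemmas 9 and 8 with $\eta=LD^2/w$. The coefficient of $\sum_t\mathbb EJ_t$ is
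$$
\frac{3030\,s^2n\Gamma^2}{Tm_s^2}-\frac1{16}=\frac{3030}{221^2}-\frac1{16}<0.
$$
Since $J_t\ge0$, this leaves
$$
\mathbb E\delta(\tilde x^s)\le\frac14\mathbb E\delta(\tilde x^{s-1})+\frac{5LD^2}{2^s}+2\mu w+\frac{130\,s^2dw^2\mu^2}{LD^2m_s}.
$$
Because $\Gamma\ge1$, we have $m_s\ge221s2^{-s/2}$. Also $s\le2^{s/2}$ for $s\ge4$. With the chosen $\mu$, each of the last two terms is therefore at most $LD^2/2^{S+1}$. Hence
$$
\mathbb E\delta(\tilde x^s)\le\frac14\mathbb E\delta(\tilde x^{s-1})+\frac{6LD^2}{2^s}.\tag{7}
$$

For the initial point, note that any $x,x'\in\mathcal C$ satisfy
$$w\ge\mathbb E\max\{\langle\xi,x\rangle,\langle\xi,x'\rangle\}=|x-x'|/\sqrt{2\pi}.$$
Smoothness, convexity and (2) then give
$$
\delta(\tilde x^3)\le\langle\nabla f(x^0),\tilde x^3-x^*\rangle+\frac{LD^2}2\le\sqrt{2\pi d}\,\mu w+\frac{LD^2}2\le\frac{12LD^2}{2^3}.
$$
Induction with (7) gives $\mathbb E\delta(\tilde x^s)\le12LD^2/2^s$, which is at most $\epsilon$ for $s=S$.

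The number of LO calls is $1+\sum_{s=4}^S2^s<2^{S+1}<48\kappa$. In epoch $s$, step 2 uses $2nd$ values. Each of the $s$ levels in step (c) uses at most
$$\frac T{2^k}\cdot n\cdot\frac{4\cdot2^km}n=4mT$$
values, and step (d) uses $2mT$ values in expectation. Including the initial step, the expected total is at most
$$
2nd(S-2)+\sum_{s=4}^S(4s+2)\,221\,s\,\Gamma\sqrt{n2^s}=\mathcal O\big(ndS+S^2\Gamma\sqrt{n\kappa}\big).\qquad∎
$$

## Appendix C. Proof of Theorem 4

The notation of this appendix is independent of Appendix B. We may assume that the algorithm respects its budgets on every sequence of answers. Let $N<dk/6$ be its FQO budget.

**Construction.** Put
$$
K=16k,\quad b=\Big\lfloor\frac d{4K}\Big\rfloor,\quad r=Kb,\quad\delta=\frac1{8K^2},\quad\rho_t=(K-t)\delta.
$$
Write $x=(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$, and split $\mathbb R^r$ into $K$ blocks of size $b$. Independently draw:

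- for each $t\le K$, a uniform unit vector $u_t$ in block $t$, so that the $u_t$ are orthonormal;
- matrices $H\in\mathbb R^{r\times(d-r)}$ and $W\in\mathbb R^{d\times d}$ with independent standard normal entries.

Let $R\ge1$ be a large number, to be chosen in terms of $d$ and $k$. Let $\mathcal B$ be the product of the Euclidean unit ball of $\mathbb R^r$ and the $\ell_1$ ball of radius $R$ in $\mathbb R^{d-r}$. Define
$$
\mathcal C=\Big\{(y,z):\ (y+Hz,\,z)\in\operatorname{conv}\bigcup_{t\le K}\big((u_t,0)+\rho_t\mathcal B\big)\Big\},
$$
$$
\|x\|^2=|y+Hz|^2+R^{-2}|z|^2,\qquad f(x)=\tfrac12|y+Hz|^2+R^{-3}\big(x^\top Wx+10d|x|^2\big).
$$
The starting point is $x^0=(u_1,0)$. Every $x\in\mathcal C$ has $\|x\|\le3/2$, so A2 holds with $D=3$.

Let $\mathcal E$ be the event that $H$ and $W$ both have Frobenius norm at most $10d$. By Markov's inequality, $\mathbb P(\mathcal E)\ge0.98$. On $\mathcal E$ we have $|x|\le12dR\|x\|$, so the second term of $f$ lies between $0$ and $2880d^3\|x\|^2/R$. For large $R$ this gives
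$$\tfrac12|y+Hz|^2\le f(x)\le\|x\|^2.$$
As $f$ is a quadratic form, A1 holds with $L=2$. Evaluating $f$ at $(\frac1K\sum_tu_t,0)$ shows that $\min_{\mathcal C}f\le1/K$.

For an LO query $(p,q)$, put $\nu=|p|+R\|q-H^\top p\|_\infty$. The maximum of the query over the $t$-th set in the union is
$$\langle p,u_t\rangle+\rho_t\nu.$$
The oracle selects the smallest maximizing $t$, which we call the *level* of the answer. It also selects the first coordinate $j$ attaining $\|q-H^\top p\|_\infty$, with the corresponding sign. It returns the point with
$$
z=\pm\rho_tRe_j,\qquad y=u_t+\rho_t\,p/|p|-Hz,
$$
where $p/|p|=0$ if $p=0$. Given the query, $u_t$ and the *label* $(t,j,\pm)$, the answer depends on $H$ only through column $j$.

**Step 1: success requires $k$ accurate products $H^\top p$.** For $2\le t\le K$, let $\mathcal R_t$ be the run in which the oracle may use only levels below $t$. This run is independent of $u_t,\dots,u_K$. The true run agrees with $\mathcal R_t$ up to and including the first query that is answered with a level at least $t$. If there is no such query, the two runs agree throughout.

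List the $p$-parts of the LO queries in $\mathcal R_t$, together with the vector $\hat y+H\hat z$ formed from its output $(\hat y,\hat z)$. Let $\mathcal G$ be the following event: for every $t$ and every subspace spanned by at most $K$ vectors of this list, each of $u_t,\dots,u_K$ has projection of length at most $\delta/4$ on that subspace.

For a fixed unit vector $e$, we have $\mathbb P(|\langle e,u_t\rangle|>\gamma)\le2e^{-b\gamma^2/2}$. A union bound over orthonormal bases of the subspaces gives
$$
\mathbb P(\mathcal G^c)\le2K^3d^K\exp\big(-b\delta^2/(32K)\big)\le0.01
$$
when $d\ge c_1k^8$ and $c_1$ is large enough. For the rest of this step, assume $\mathcal E\cap\mathcal G$.

Suppose first that no answer has level above $k$. Then the output is that of $\mathcal R_{k+1}$. If it is feasible,
$$a=\hat y+H\hat z=\sum_t\lambda_tu_t+e,$$
where $\lambda$ is a probability vector, $|e|\le1/(8K)$ and $|a|\le2$. For $t>k$, the event $\mathcal G$ gives $\lambda_t\le\delta/2+1/(8K)\le1/(4K)$. Hence $\sum_{t\le k}\lambda_t\ge3/4$, and
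$$|a|\ge\frac3{4\sqrt k}-\frac1{8K}\ge\frac1{2\sqrt k}.$$
The error is therefore at least $1/(8k)-1/K=1/(16k)$.

Suppose instead that some answer has level above $k$. For $2\le t\le k+1$, let $(p_t,q_t)$ be the first query answered with a level at least $t$. This query belongs to $\mathcal R_t$, so
$$|\langle p_t,u_{t'}\rangle|\le\delta|p_t|/4\qquad\text{for all }t'\ge t.$$
Since $\nu\ge|p_t|$, no higher level beats level $t$. The answer thus has level exactly $t$, and it strictly beats level $t-1$:
$$
\langle p_t,u_t-u_{t-1}\rangle>\delta\nu\ge\delta|p_t|.
$$
In particular $p_t\ne0$. Rescale the query so that $|p_t|=1$. Then $\nu\le2/\delta$ and $\langle p_t,u_{t-1}\rangle<-3\delta/4$.

For $t\ge3$, the vectors $p_2,\dots,p_{t-1}$ belong to $\mathcal R_{t-1}$. So the projection of $u_{t-1}$ on their span has length at most $\delta/4$. We conclude that for $2\le t\le k+1$,
$$
\operatorname{dist}\big(p_t,\operatorname{span}(p_2,\dots,p_{t-1})\big)\ge\frac\delta2,\qquad\|q_t-H^\top p_t\|_\infty\le\frac2{\delta R}.\tag{8}
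$$
Let $\mathcal F$ be the event that some $k$ of the LO queries, rescaled to have $|p|=1$, satisfy (8). We have shown that success on $\mathcal E\cap\mathcal G$ implies $\mathcal F$.

**Step 2: these products cannot be predicted.** We show that $\mathbb P(\mathcal F\cap\mathcal E)\to0$ as $R\to\infty$, uniformly over algorithms.

Fix the algorithm's random seed and all the $u_t$. There are at most $(2Kd)^d$ label sequences, a number independent of $R$. It therefore suffices to bound the probability for a run in which LO answers are generated from one prescribed label sequence.

Such answers involve at most $d/4$ prescribed columns of $H$. Fix these columns too. At least $d/2$ columns remain independent standard Gaussians, and the run is now a deterministic function of the FQO answers.

Write $f(x)=\langle xx^\top,\Omega_H+R^{-3}W\rangle$, where $\Omega_H$ depends only on $H$ and $R$. Apply Gram–Schmidt to the matrices $xx^\top$ of the successive queries. Omit dependent queries, whose answers are already determined, and pad the list to length $N$. The FQO answers can then be computed from
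$$
a_j=\langle U_j,\Omega_H+R^{-3}W\rangle,\qquad j=1,\dots,N,
$$
where the $U_j$ are orthonormal and $U_j$ is determined by $a_1,\dots,a_{j-1}$.

Given $H$ and $a_1,\dots,a_{j-1}$, the variable $a_j$ is normal with variance $R^{-6}$. Hence, given $H$, the vector $a\in\mathbb R^N$ has density at most $R^{3N}$. On $\mathcal E$ it satisfies $|a|\le c(d)$, for a constant independent of $R$. Consequently,
$$
\mathbb P(\mathcal F\cap\mathcal E)\le R^{3N}\int_{|a|\le c(d)}\mathbb P_H\big(\text{the queries determined by $a$ satisfy }\mathcal F\big)\,da.
$$

For fixed $a$, the queries are fixed, and there are at most $d^k$ ways to choose $k$ of them. Take a choice that satisfies the first condition in (8), and a free column $He_j$. Each of the $k$ numbers $\langle p_t,He_j\rangle$ has conditional standard deviation at least $\delta/2$ given the preceding ones. The second condition in (8) thus holds in coordinate $j$ with probability at most $(8/(\delta^2R))^k$.

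The free columns are independent. For $R\ge8/\delta^2$ we therefore obtain
$$
\mathbb P(\mathcal F\cap\mathcal E)\le c(d,k)\,R^{3N-kd/2},
$$
which tends to zero because $N<dk/6$.

Choose $R$ so that this probability is at most $0.01$. Conditionally on $\mathcal E$, the instance is valid and the success probability is at most $0.02/0.98$. Some valid instance therefore has success probability below $0.1$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 11.** *For every norm and all $L,D,\epsilon>0$, an algorithm that always outputs a feasible point and guarantees expected error $\epsilon$ needs more than $nd/2$ FQO calls in expectation on some instance.*

*Proof.* This is the usual argument with linear functions. Let $\mathcal C$ be a Euclidean ball around the origin, of radius $\rho$ small enough for A2. Let $f_i(x)=\lambda\langle g_i,x\rangle$, with independent standard Gaussian vectors $g_i$.

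Let $\bar g$ be the mean of the $g_i$, and let $\hat g$ be its posterior mean at the end of the run. After $N_i$ queries to each component $i$, the $g_i$ are still independent, and their covariances are projections of rank at least $d-N_i$. If $\mathbb E\sum_iN_i\le nd/2$, it follows that $\mathbb E|\hat g|^2\le d/(2n)$.

On the other hand, $\mathbb E|\bar g|\ge\sqrt{2d/(\pi n)}$. The expected error is thus at least
$$\lambda\rho\big(\sqrt{2/\pi}-\sqrt{1/2}\big)\sqrt{d/n},$$
which exceeds $\epsilon$ for large $\lambda$. ∎

**Lemma 12.** *With a number of LO calls depending only on $d$, one can find a symmetric polytope $P$ such that $P\subseteq\mathcal C-\mathcal C\subseteq2P$. On the affine hull of $\mathcal C$, in the norm with unit ball $P$, A1 and A2 hold with constants $LD^2$ and $2$.*

*Proof.* Two LO calls maximize a linear function over $\mathcal K=\mathcal C-\mathcal C$. Repeat the following step $d$ times. Choose $q\ne0$ orthogonal to all vectors recorded so far. If $q$ vanishes on $\mathcal K$, record $q$. Otherwise record a maximizer of $q$ over $\mathcal K$.

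The recorded maximizers $v_1,v_2,\dots$ form a basis of the span of $\mathcal K$. Testing a point $\sum_jc_jv_j\in\mathcal K$ against the direction that produced $v_j$ gives $|c_j|\le1+\sum_{i>j}|c_i|$. So in this basis, $\mathcal K$ contains the unit $\ell_1$ ball and lies in $[-2^d,2^d]^{\dim\mathcal K}$.

Now maximize over $\mathcal K$ along a net of directions whose mesh depends only on $d$, and let $P$ be the symmetric convex hull of the maximizers. For a fine enough mesh, the support function of $P$ is at least half that of $\mathcal K$, so $\mathcal K\subseteq2P$. Finally, $P\subseteq\mathcal K$ gives $\|h\|\le D\|h\|_P$, which proves the last claim. ∎
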